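# Neither Stable Anchoring nor Negative Stepsizes Beat the Silver Exponent for Prescribed Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularized split proximal iteration with anchoring weights $\alpha_n$ and stepsizes $\mu_n$ prescribed in advance. Let $p=\log_2(1+\sqrt2)$. For $\alpha_n\in[0,1]$ and $\mu_n\ge0$, the worst-case objective error after $N$ steps is at least $N^{-p-o(1)}$ under either of two hypotheses: the schedule amplifies distances by at most $\exp(N^{o(1)})$, or both $\prod(1-\alpha_n)^{-1}$ and the stepsizes are at most $\exp(N^{o(1)})$. Without anchoring, the same bound holds for arbitrary real stepsizes, and no infinite real schedule has an anytime exponent above $2p/(1+p)$. These exponents are sharp. The last two results answer a question of Ye and Liu on negative stepsizes.

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, let $f$ and $g$ be proper lower semicontinuous convex functions on them, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. Consider
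$$\min_x\ f(x)+g_\lambda(Ax),\tag{1}$$
where $g_\lambda$ is the Moreau envelope of $g$. When $\Gamma=\arg\min f\cap A^{-1}(\arg\min g)$ is nonempty, this is the proximal split feasibility problem of Moudafi and Thakur [1]. Indicator functions give the split feasibility problem [2].

To obtain strong convergence to $\operatorname{proj}_\Gamma u$, Yao, Cho, Kang and Zhu [3] inserted an anchor $u$ into the split proximal algorithm:
$$x_{n+1}=\operatorname{prox}_{\mu_n\lambda f}\big[\alpha_nu+(1-\alpha_n)x_n-\mu_nA^*(I-\operatorname{prox}_{\lambda g})Ax_n\big].\tag{2}$$
Their stepsizes are self-adaptive and may be far longer than $2/\|A\|^2$. We ask how fast (2) can be when both parameter sequences are prescribed and long steps are allowed.

For lower bounds it suffices to take $f=0$, $A=I$ and $\lambda=1$. With $h=g_1$, the iteration becomes
$$x_{n+1}=\alpha_nu+(1-\alpha_n)x_n-\mu_n\nabla h(x_n).\tag{3}$$
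This is also gradient descent with weight decay. Let $\mathcal F$ be the class of envelopes $g_1$ on Euclidean spaces that attain their minimum. These are the convex functions with a $1$-Lipschitz gradient and a minimizer. Define
$$\operatorname{Err}_N=\sup\{h(x_N)-h(x^*):\ h\in\mathcal F,\ x^*\in\arg\min h,\ \|x_0-x^*\|\le1,\ \|u-x^*\|\le1\}.$$
Put $p=\log_2(1+\sqrt2)\approx1.2716$. For unanchored nonnegative steps the answer is known.

**Theorem 1** (see [4, 5]). *Over schedules with $\alpha_n=0$ and $\mu_n\ge0$, the infimum of $\operatorname{Err}_N$ is $N^{-p+o(1)}$.*

The upper bound comes from the silver schedule of Altschuler and Parrilo [4]. The lower bound is due to Ye and Liu [5], following Ma and Chen [6] and Jung, Cho and Yun [7]. Jeong and Hong [8] removed its subpolynomial loss. For a single schedule judged at every $N$, the optimal "anytime" exponent is $2p/(1+p)\approx1.1195$ [5, 9]; an earlier lower bound is in [10].

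Theorem 1 leaves two ways of moving backwards untreated. One is the anchor. The other is negative stepsizes, which do help for saddle point problems [11]. For real stepsizes, the best lower bounds known to us have exponents $1.6342$ for a fixed horizon and $1.2408$ for the anytime problem [12]. Ye and Liu ask whether the silver exponents remain optimal there [5, Section 4, Question 1].

We show that anchoring does not improve the exponent, under either of two weak growth conditions (Theorem 9). We also answer the question of Ye and Liu affirmatively, with no restriction on the stepsizes (Theorem 10).

From [5–7] we take the idea of passing an overshoot from one selected long step to the next. From [5] we take the idea of bending the gradient between these steps. Our bend consists of finitely many abrupt turns, in which each gradient is an orthogonal projection of the previous one. The gradient is then constant along entire backward rays, so moving backwards does not disturb the construction.

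Such turns are not available in every schedule. We show that if too many steps are long, then on some short stretch the turns are available and amplify distances by $\exp(N^c)$. Section 2 contains these tools, and Section 3 proves the two theorems.

## 2. Lemmas

Fix $p<q_0<q<2$. The case $c_0=1$ of the first lemma is the recursion behind the silver exponent; see [13, 14].

**Lemma 2.** *There is $c_0\in(1,2]$ such that, for $x,y,z>0$,*
$$z(z-x-y)\le c_0xy\quad\Longrightarrow\quad z^{1/q_0}\le x^{1/q_0}+y^{1/q_0}.$$

*Proof.* By homogeneity and monotonicity, assume $z=1$, $x\le y$ and $x+y+c_0xy=1$.

First let $c_0=1$, so that $y=(1-x)/(1+x)$, and put $a=1/p$. The function $F(x)=x^a+y^a$ equals $1$ at $0$, $\sqrt2-1$ and $1$. Its derivative has the sign of
$$(a-1)\log(x/y)+2\log(1+x)-\log2.$$
The derivative of this expression is a quadratic divided by $x(1-x^2)$. Hence $F$ has at most three critical points in $(0,1)$, and one of them is $\sqrt2-1$. By Rolle's theorem, $F-1$ has no further zero. Since $F>1$ near both endpoints, $F\ge1$.

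Now let $1\le c_0\le2$. Then $y\ge1-3x$, which gives the conclusion for $x$ below a constant depending only on $q_0$. On the remaining compact range of $x$, the conclusion is strict at $c_0=1$. It therefore persists for $c_0$ near $1$. ∎

Fix $\kappa,\zeta\in(0,1)$ with
$$\chi:=c_0\kappa^2>1,\qquad(1+\zeta)\Big(q_0+\frac{\zeta}{1-\zeta}\Big)<q.\tag{4}$$
Below, $\Lambda_0$ is a sufficiently large constant depending only on these choices.

Let $b=(b_n)$ be a finite nonnegative sequence. Its *weight* at scale $K$ is
$$\omega_K(b)=\sum_n\min\{1,b_n/K\}^{1-\zeta}.$$
A *chain* is a list of indices $j_1<\dots<j_k$, called checkpoints, each carrying a pair of parameters $(K_i,\Lambda_i)$. We allow $k=0$. Write $B_i=b_{j_i}$. Removing the checkpoints leaves $k+1$ *gaps*, with sums $s_1,\dots,s_{k+1}$. The *gain* of the chain is $D=D_k$, where
$$D_0=1,\qquad D_i=\kappa^2D_{i-1}\min\Big\{\frac{B_i}{s_i+K_i},\Lambda_i^3\Big\}.$$
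If $K_i\ge1$, increasing $s_i$ by $S$ divides the gain by at most $1+S$.

Estimates like (6) below underlie the known lower bounds. We prove the version that we need.

**Lemma 3.** *Let $\Lambda\ge\Lambda_0$ and $\omega_K(b)\le\Lambda$. Put $Z=K(18\Lambda)^{q_0}\le K\Lambda^2$. There is a chain, with all pairs equal to $(K,\Lambda)$, such that*
$$B_i>K/2,\qquad s_i+K\le Z,\qquad D^2\ge\chi^{2k}\,\frac{s_{k+1}+K}{Z}.$$

*Proof.* For a set $T$ of checkpoints define the cost
$$W(T)=c_0^k\prod_{i=1}^{k+1}(s_i+K)\Big/\prod_{i=1}^kB_i,\qquad w(b)=\min_TW(T).$$
Inserting a checkpoint of size $B$ that splits a gap into sums $x,y$ multiplies the cost by
$$\frac{c_0(x+K)(y+K)}{B(x+y+B+K)}.\tag{5}$$
This exceeds $1$ when $B\le K/2$, so minimizers use only terms above $K/2$.

The factor (5) is strictly increasing in $x$ and $y$. Thus $\log W$ is submodular, strictly so on disjoint nonempty sets. Consequently minimizers are closed under union and intersection, and two nonempty minimizers always meet. Since the cost factorizes, a minimizer restricts to a minimizer on any stretch bounded by its checkpoints or by the ends of the sequence.

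We claim that
$$w(b)\le K(n+1)^{q_0}\quad\text{for every }b=(b_1,\dots,b_n).\tag{6}$$
We use induction on $n$, the case $n=0$ being trivial. The function $w$ is continuous. Taking $j$ as a checkpoint and applying the induction hypothesis on both sides gives $w(b)=O(1/b_j)$. Hence $w$ attains its maximum at some $b$. No small perturbation of this $b$ can increase the costs of all minimizers. This has three consequences.

- The empty set is a minimizer. Otherwise all minimizers share an index, and we decrease its term.
- Some minimizer is nonempty. Otherwise we increase any term.
- The smallest nonempty minimizer is a singleton. Otherwise all nonempty minimizers share indices $i\ne j$ with $b_i\le b_j$. Replacing these terms by $b_i-t$ and $b_j+t+t^3$, for small $t>0$, decreases their product and increases their sum.

Let $\{j\}$ be this singleton. Put $x=K+\sum_{i<j}b_i$, $y=K+\sum_{i>j}b_i$ and $z=w(b)$. Then
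$$z=x+y+b_j-K=c_0xy/b_j,$$
so $z(z-x-y)\le c_0xy$. By restriction and induction, $x\le Kj^{q_0}$ and $y\le K(n-j+1)^{q_0}$. Lemma 2 gives (6).

Next consider any sequence of weight at most $2\Lambda$. Split each run of terms at most $K/4$ into groups with sums in $(K/4,K/2]$ and at most one smaller remainder. Merge each group and each remainder into a single term. At most $16\Lambda+1$ terms remain, and no minimizer uses a merged term. So (6) gives $w\le Z$ for the unmerged sequence.

Apply this to $b$ followed by its reversal, and to all subintervals of that sequence. The union of a minimizer and its mirror image is a symmetric minimizer. Take its first half as the chain. Then $B_i>K/2$, and $s_i+K\le Z$ by restriction.

It remains to estimate
$$\chi^{-k}D=\prod_i c_0^{-1}\min\{B_i/(s_i+K),\Lambda^3\}.$$
Call a checkpoint *capped* if its minimum equals $\Lambda^3$. By restriction, the run of uncapped factors preceding a capped one has product at least $K/Z\ge\Lambda^{-2}$. Together with the capped factor, it contributes at least $1$.

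Let $G$ be the product of the factors after the last capped checkpoint. Restrict to the stretch between that checkpoint and its mirror image, or use the whole sequence if none is capped. This gives $(2s_{k+1}+K)/G^2\le Z$, as required. ∎

The next lemma constructs the bend. Call a gap *$(K,\Lambda)$-regular* if it has a final segment of weight at most $\Lambda$ at scale $K$ that either is the whole gap or has sum at least $K$. We write the coordinates of $y\in\mathbb R^2$ as $y^{(1)},y^{(2)}$, and put
$$\sigma=\kappa\sin(\Lambda^{-4}),\qquad\delta=\sigma^2/30.$$

**Lemma 4.** *There is a constant $C_0\ge1$ with the following property. Let $\Lambda\ge\Lambda_0$, and take a $(K,\Lambda)$-regular gap with sum $s$. Let $Q\subset[0,s]$ be the set of sums of its final segments, including $0$ and $s$.*

*There are a convex function $\psi:\mathbb R^2\to[0,\infty)$, a number $\varrho\in[2K\Lambda^{-C_0},\delta K]$, and a map $v:[0,s]\to\mathbb R^2$ that is constant on $(r',r]$ for consecutive points $r'<r$ of $Q$, such that the following hold. Here $z(r)=\int_0^rv$ and $Y=-z^{(2)}(s)$.*

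*(a) We have $\|v\|\le1$ and $v^{(1)}\ge0\ge v^{(2)}$. For $r>\delta K$ we have $v(r)=(1,0)$, so $0\le Y\le\delta K$. Also $\sigma\le v^{(1)}(0)\le\Lambda^{-4}$ and $v^{(2)}(0)\le-\kappa$.*

*(b) Let $y=z(r)+\ell v(r)+\xi$ with $r\in Q$, $\ell\ge0$ and $\|\xi\|\le\varrho$. Then $v(r)\in\partial\psi(y)$ and $\psi(y)\ge2\delta K$.*

*(c) If $y^{(1)}\le-\sigma K/4$ and $y^{(2)}\ge-Y$, then $\psi(y)=0$.*

*Proof.* Fix $m$ with $\cos^m(\pi/2m)\ge\sqrt\kappa$, and let $\theta=(\pi/2-\Lambda^{-4})/m$. For $0\le l\le m$ set
$$v_l=\cos^l\theta\,(\cos l\theta,-\sin l\theta),\qquad n_l=(-\sin l\theta,-\cos l\theta).$$
Then $v_l^{(1)}\ge\sigma$, and
$$v_l-v_{l-1}=\cos^{l-1}\theta\,\sin\theta\;n_l,\qquad\langle n_l,v_i\rangle=\cos^i\theta\,\sin((i-l)\theta).\tag{7}$$
The last quantity is at most $-\sigma$ for $i<l$, is zero for $i=l$, and lies in $[0,1]$ for $i>l$.

Define $d_0=K$ and then $d_1,\dots,d_m$ by
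$$\Lambda K(2d_l/K)^\zeta=\delta d_{l-1}.$$
We have $d_l\le\delta d_{l-1}/2$. Since $m$ and $\zeta$ are fixed, $\varrho:=\delta d_m$ is at least $2K\Lambda^{-C_0}$ for some constant $C_0$.

For $1\le l\le m$, let $\rho_l$ be the least point of $Q$ such that $(\rho_l,\rho_l+2d_l)$ misses $Q$. Put $\rho_{m+1}=0$. These numbers are nonincreasing in $l$.

Each $\rho_l$ is the sum of a final run of terms smaller than $2d_l$. In the segment given by regularity, such terms sum to at most $\Lambda K(2d_l/K)^\zeta<K$. The run therefore stays in that segment, and
$$\rho_l\le\delta d_{l-1}.\tag{8}$$
Set $v(r)=v_i$, where $i$ is the number of $l\in\{1,\dots,m\}$ with $r\le\rho_l$. This gives (a).

Define affine functions $L_l$, with gradients $v_l$, by
$$L_m(y)=\langle v_m,y\rangle+3\delta K,$$
$$L_l(y)-L_{l-1}(y)=\cos^{l-1}\theta\,\sin\theta\,\big[\langle n_l,y-z(\rho_l)\rangle+\sigma d_l\big].$$
Let $\psi=\max\{0,L_0,\dots,L_m\}$.

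Take $y$ as in (b), with $v(r)=v_i$.

- If $l>i$, then $r\ge\rho_l+2d_l$. By (7), the bracket is at most $-2\sigma d_l+\varrho+\sigma d_l\le0$.
- If $l\le i$, then $r\le\rho_l$. By (7) and (8), the bracket is at least $-\rho_{l+1}-\varrho+\sigma d_l\ge(\sigma-2\delta)d_l\ge0$.

In both cases the term $\ell v_i$ has the favorable sign, however large $\ell$ is. Hence $L_i(y)$ is the largest of the $L_l(y)$. Since $\langle v_m,v_l\rangle\ge0$ for all $l$, we also have $L_m(y)\ge3\delta K-\varrho\ge2\delta K$. This proves (b).

Finally, $L_l(0)\le3\delta K+\sum_{i=1}^m(\rho_i+d_i)\le6\delta K$. Under the hypotheses of (c), we get $L_l(y)\le-\sigma^2K/4+7\delta K\le0$. ∎

Call a chain *admissible* if, for each checkpoint $i$,
$$\Lambda_i\ge\Lambda_0,\qquad K_i\ge\Lambda_i^{C_0},\qquad B_i>K_i/2,$$
and the preceding gap is $(K_i,\Lambda_i)$-regular.

For real numbers $a_0,\dots,a_{N-1}$, put
$$P_n=\sum_{j<n}a_j,\qquad\bar P_n=\max_{j\le n}P_j,\qquad b_n=\bar P_{n+1}-\bar P_n.$$
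We call $b$ the *record sequence* of $a$. It equals $a$ when $a$ is nonnegative.

**Lemma 5.** *Suppose the record sequence of $a$ has an admissible chain with gain $D$.*

*(a) There are $h\in\mathcal F$ with $\min h=h(0)=0$ and a point $S_0$ with $\|S_0\|\le1$ such that the recursion $S_{n+1}=S_n-a_n\nabla h(S_n)$ gives*
$$h(S_N)\ge\frac{D^2}{4s_{k+1}+4}.$$

*(b) Suppose also that $a\ge0$, $k\ge1$, all pairs equal $(K,\Lambda)$, and $s_2,\dots,s_k\le K\Lambda^2$. Let $t_0\ge\dots\ge t_N>0$ satisfy $t_{j_k}\ge1$ and*
$$t_n\le1+\Lambda^{-C_0-3}\quad\text{whenever}\quad\sum_{n\le j<j_1}a_j<K.$$
*Then there are $h$ and $S_0$ of the same kind such that the recursion $S_{n+1}=S_n-a_n\nabla h(t_nS_n)$ gives*
$$h(t_NS_N)\ge\frac{\min\{1,t_N\}^2D^2}{4P_N+4}.$$

*Proof.* We treat both parts together, with $t_n=1$ in (a). We prescribe vectors $G_n$, set $S_{n+1}=S_n-a_nG_n$, and construct a convex $g\ge0$ with $g(0)=0$ and
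$$G_n\in\partial g(y_n),\qquad y_n:=t_nS_n-G_n.\tag{9}$$
For $h=g_1$, this yields $\nabla h(t_nS_n)=G_n$ and $h(t_nS_n)\ge g(y_n)$.

*Construction.* Phase $i$ consists of the times $j_{i-1}<n\le j_i$, where $j_0=-1$. Apply Lemma 4 to gap $i$, and give the resulting objects the subscript $i$.

Take orthonormal vectors $e_0,\dots,e_k,e'_1,\dots,e'_k$, and put
$$\vartheta_i=\min\Big\{1,\frac{\Lambda_i^3(s_i+K_i)}{B_i}\Big\},\qquad\gamma_i=\frac{\vartheta_iD_{i-1}}{s_i+K_i},\qquad\hat e_i=\vartheta_ie_{i-1}+\sqrt{1-\vartheta_i^2}\,e'_i.$$
Then $D_i=\kappa^2\gamma_iB_i$. Define
$$\pi_i(x)=\gamma_i^{-1}\big(\langle x,\hat e_i\rangle,\langle x,e_i\rangle\big)-(A_i,Y_i),\qquad\varphi_i=\gamma_i^2\,\psi_i\circ\pi_i.$$

Take $A_1=K_1$ and $S_0=\gamma_1(K_1+z_1^{(1)}(s_1))\hat e_1$, so that $\|S_0\|\le1$. For $i\ge2$, choose $A_i$ so that $\pi_i(S_n)=z_i(s_i)$ at the start of phase $i$. This is possible because the $e_i$-coordinate is still zero then.

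During phase $i$, set $r_n=\bar P_{j_i}-\bar P_n\in Q_i$ and
$$G_n=\gamma_i\big(v_i^{(1)}(r_n)\hat e_i+v_i^{(2)}(r_n)e_i\big).$$
The number $r_n$ changes only when $P_n$ sets a new record. Induction therefore gives
$$\pi_i(S_n)=z_i(r_n)+(\bar P_n-P_n)v_i(r_n)\tag{10}$$
throughout the phase, and $\pi_i(S_{j_i+1})=-B_iv_i(0)$.

Put $\xi_i=\gamma_i(Y_i+\varrho_i)$. Since $B_i>K_i/2$ and $\Lambda_0$ is large,
$$\max\{\xi_i+D_i,\ D_i/\kappa\}\le\langle S_{j_i+1},e_i\rangle\le3D_i.\tag{11}$$
It follows that $K_i\le A_i\le3(s_i+K_i)$. In particular, $\varphi_i(0)=0$.

*During phase $i$.* We have
$$\pi_i(y_n)=\pi_i(S_n)+(t_n-1)\big[\pi_i(S_n)+(A_i,Y_i)\big]-v_i(r_n).$$
The last term has norm at most $1\le\varrho_i/2$. The middle term vanishes in (a). In (b), it is a nonnegative multiple of $v_i(r_n)=(1,0)$ if $r_n>\delta K$. Otherwise its norm is at most $\Lambda^{-C_0-3}(A_i+2K)\le\varrho_i/2$.

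By (10) and Lemma 4(b),
$$G_n\in\partial\varphi_i(y_n),\qquad\varphi_i(y_n)\ge\gamma_i\xi_i,\qquad\langle y_n,e_i\rangle\le\xi_i.\tag{12}$$

*Before phase $i$.* Here $\langle y_n,e_{i-1}\rangle\le\xi_{i-1}$, and the coordinates along $e_i$ and $e'_i$ vanish. By (11), the first coordinate of $\pi_i(y_n)$ is at most $s_i-\vartheta_iD_{i-1}/\gamma_i=-K_i$. Hence $\varphi_i(y_n)=0$ by Lemma 4(c).

*After phase $i$.* The first coordinate of $\pi_i(y_n)$ is at most
$$t_n(A_i-\sigma_iK_i/2)-A_i\le-\sigma_iK_i/4.$$
So $\varphi_i(y_n)=0$ as long as $\langle y_n,e_i\rangle\ge0$.

For $i<k$, only phase $i+1$ changes this coordinate. Including the shift by $G_n$, its net decrease at any time is at most
$$\vartheta_{i+1}\gamma_{i+1}\big(s_{i+1}+1+\Lambda_{i+1}^{-4}B_{i+1}\big)\le D_i(1+\Lambda_{i+1}^{-1})\le D_i/\kappa.$$
Since $t_n\ge1$ during that phase, (11) gives $\langle y_n,e_i\rangle\ge0$ at all times after phase $i$.

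*The final gap.* For $j_k<n\le N$, set $G_n=\gamma e_k$, with $\gamma$ as follows.

In (a), take
$$\gamma=\frac{D}{2s_{k+1}+2},\qquad g(x)=\sum_i\varphi_i(x)+\gamma(\langle x,e_k\rangle-\xi_k)_+.$$
If $k=0$, use $S_0=e_0$ and $\xi_0=0$. By (12), the last term of $g$ vanishes at $y_n$ for $n\le j_k$. Afterwards,
$$\langle y_n,e_k\rangle-\xi_k\ge D-\gamma(s_{k+1}+1)=D/2.$$
Thus (9) holds, and $g(y_N)\ge\gamma D/2$.

In (b), let $t_*=\min\{1,t_N\}$ and take
$$\gamma=\frac{t_*D}{2P_N+2}\le\gamma_k,\qquad g(x)=\max\Big\{\sum_i\varphi_i(x),\ \gamma\langle x,e_k\rangle\Big\}.$$
By (12), the sum attains the maximum at $y_n$ for $n\le j_k$. Afterwards,
$$\langle y_n,e_k\rangle\ge t_*(D-\gamma P_N)-\gamma\ge t_*D/2.$$
Again (9) holds, and $g(y_N)\ge\gamma t_*D/2$. ∎

The next lemma says that a sequence either has few long terms or contains a chain of very large gain.

**Lemma 6.** *Let $0<\eta<1$. There is $c_1>0$ such that, for large $N$, every nonnegative sequence $b$ of length at most $N$ satisfies one of the following.*

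*(A) For all $K\ge1$, we have $\omega_K(b)\le N^\eta\max\{1,NK^{-1/q}\}$.*

*(B) There are $\Lambda\ge\Lambda_0$ and $K$ with $\Lambda^{C_0+3}\le N^{\eta/2}\le K\le N^3$, and consecutive intervals $I_0,I_1$, such that:*

- *their union has weight at most $\Lambda$ at scale $K$;*
- *the sum over $I_0$ is at least $K$;*
- *$I_1$ carries a chain with all pairs equal to $(K,\Lambda)$, all $B_i>K/2$, all gap sums at most $K\Lambda^2$, and gain at least $\exp(N^{c_1})$.*

*Proof.* Let $R=N^\tau$, $J=\lceil R^\zeta\rceil$ and $\Lambda=4JR$. Choose $\tau>0$ so small that $\Lambda^{C_0+3}\le N^{\eta/2}$ for large $N$. For $i\ge0$, let $\omega_i$ be the weight of $b$ at scale $N^{\eta/2}R^{qi}$.

Suppose that $\omega_{i+1}\le\omega_i/R$ whenever $\omega_i>N^{\eta/2}$. Then $\omega_i\le\max\{N^{\eta/2},NR^{-i}\}$ for all $i$. Since the weight is at most $N$ and is nonincreasing in the scale, (A) follows.

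Otherwise take the first $i$ with $\omega_i>N^{\eta/2}$ and $\omega_{i+1}>\omega_i/R$. Then $R^i\le N$. Put $K=N^{\eta/2}R^{qi}\le N^3$ and $K'=KR^q$.

Split $b$ into consecutive cells whose weights at scale $K'$ lie in $[1,2)$, and a remainder of weight below $1$. The cells form at least $\omega_{i+1}/(4J)$ disjoint groups of $J$ consecutive cells. One group has weight at most $4JR=\Lambda$ at scale $K$.

Consider a cell of this group. By (4), its terms below $K$ have weight at most $\Lambda R^{-q(1-\zeta)}\le1/2$ at scale $K'$. It has at most $\Lambda$ other terms. Hölder's inequality and (4) show that its sum is at least
$$KR^q(2\Lambda^\zeta)^{-1/(1-\zeta)}>K(18\Lambda)^{q_0}=Z.$$

Let $I_0$ be the first cell of the group, and let $I_1$ be the rest. The chain that Lemma 3 gives on $I_1$ has a checkpoint in every cell, because its gap sums are below $Z$. Its gain is therefore at least $\chi^{J-1}/\Lambda$. This proves (B) with $c_1=\tau\zeta/2$. ∎

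**Lemma 7.** *Let $M>0$ and $H\ge1$. Let $r$ be a polynomial with $r(0)=1$ and $|r(z)|\le e^H$ on the complex disc $|z|\le1/M$. Then*
$$\max_{0\le z\le1/M}z\,|r(z)|^2\ge\frac1{5000MH^2}.$$

*Proof.* Let $r_d$ be the Taylor polynomial of $r$ of degree $d=\lceil10H\rceil$. For $|z|\le1/(2M)$, Cauchy's estimates give
$$|r(z)-r_d(z)|\le e^H2^{-d}\le\frac1{4d+2}.$$
The polynomial $t\,r_d(t^2/2M)$ has degree at most $2d+1$ and derivative $1$ at zero. By Bernstein's inequality, its modulus reaches $1/(2d+1)$ on $[-1,1]$. So $|t\,r(t^2/2M)|$ reaches $1/(4d+2)\ge1/(46H)$ there. Squaring and dividing by $2M$ proves the lemma. ∎

## 3. Main results

**Algorithm 8**

*Step 1.* Fix a schedule $(\alpha_n,\mu_n)_{0\le n<N}$, independently of the problem. Choose $x_0$ and $u$.

*Step 2.* For $n=0,\dots,N-1$, compute $x_{n+1}$ by (3).

We call the schedule *$E$-stable* if the following holds. Whenever $u$ minimizes $h\in\mathcal F$ and (3) is started at any time $k$ from any point $x_k$,
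$$\|x_n-u\|\le E\,\|x_k-u\|\qquad(k\le n\le N).$$
The usual boundedness estimate for regularized methods, such as inequality (26) of [3], gives this property with $E=1$. We allow $E$ to grow faster than any power of $N$.

**Theorem 9.** *For every $\varepsilon>0$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $E=\exp(N^c)$. Suppose that $\alpha_n\in[0,1]$ and $\mu_n\ge0$, and that at least one of these conditions holds:*

*(S1) the schedule is $E$-stable;*

*(S2) $\prod_{n<N}(1-\alpha_n)\ge1/E$, and $\mu_n\le E$ for all $n$.*

*Then $\operatorname{Err}_N\ge N^{-p-\varepsilon}$. Under (S1), an error this large occurs for a one-dimensional quadratic with $x_0=u$.*

*Proof.* Assume $\varepsilon<1$. Take $q=p+\varepsilon/2$ and $\eta=\varepsilon/100$. Let $c_1$ come from Lemma 6, and fix $0<c<\min\{c_1,\eta\}$. Write
$$\beta_n=1-\alpha_n,\qquad L=\log E,\qquad M_0=N^q.$$
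In both cases $\mu_n\le E+1$; under (S1), this follows by testing $h(x)=x^2/2$. Under (S2), we may assume $\operatorname{Err}_N<1$.

We first show that every interval $I$ with $\sum_I\alpha_n\le N^{-\eta}$ satisfies
$$\sum_I\min\{1,\mu_n/M_0\}\le2N^\eta.\tag{13}$$

Define $t_{n+1}=\beta_nt_n$, normalized to equal $1$ just after $I$, and put $a_n=\mu_n/t_{n+1}$. We do this on $I$ under (S1), and on the whole horizon under (S2). On $I$ we have $1\le t_n\le1+2N^{-\eta}$. For $u=0$, the substitution $x_n=t_nS_n$ turns (3) into the recursion of Lemma 5(b).

Apply Lemma 6 to $(a_n)_{n\in I}$. Alternative (A) gives (13), so suppose that (B) holds. Extend the first and last gaps of its chain over the whole range on which $a$ is defined. The first gap now contains $I_0$, so the chain is admissible and satisfies the hypotheses of Lemma 5(b).

The sum of all the $a_n$ is at most $S:=2NE^2$. Hence the gain is at least $\exp(N^{c_1})/(1+S)$. Lemma 5(b) gives a run that starts within distance $E$ of the minimizer $u=0$ and ends with objective value at least
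$$\frac{\exp(2N^{c_1})}{4E^2(1+S)^3}>E^4.$$
Under (S1) this is impossible, since $h(x)\le\|x\|^2/2$. Under (S2), replacing $h$ by $E^{-2}h(E\,\cdot)$ gives $\operatorname{Err}_N\ge1$, which we excluded. This proves (13).

Now let $I$ be any interval. Put
$$\Delta=1+\sum_I\alpha_n,\qquad F(K)=\sum_I\log\Big(\beta_n+\frac{\mu_n}K\Big),\qquad\Omega(K)=\sum_I\min\Big\{1,\frac{\mu_n}{\beta_nK}\Big\}.$$
We claim that
$$F(M)\le48N^{4\eta},\qquad\text{where }M=3M_0N^{24\eta}.\tag{14}$$
If $\beta_n=\mu_n=0$ for some $n\in I$, then $F=-\infty$. We exclude this case, and read the minimum in $\Omega$ as $1$ when $\beta_n=0$.

Split $I$ into at most $N^\eta\Delta$ pieces, each consisting of an interval as in (13) and at most one further index. At most $2\Delta$ indices have $\beta_n<1/2$. Consequently,
$$\Omega(M)\le\Omega(M_0)\le8N^{2\eta}\Delta.\tag{15}$$
Since $\mu_n\le E+1$, we also have $\log(\beta_n+\mu_n/M)\le-\alpha_n+3L\min\{1,\mu_n/M\}$. Hence
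$$F(M)\le1-\Delta+3L\,\Omega(M).\tag{16}$$
We consider two cases.

*Case 1: (S2) holds.* Then $\Delta\le2L$, and (14) follows from (15) and (16).

*Case 2: (S1) holds.* Applying stability to $h(x)=zx^2/2$ gives
$$\prod_I|\beta_n-z\mu_n|\le E\qquad(0\le z\le1).\tag{17}$$
For $x\ge0$,
$$\int_0^1\log|1-tx|\,dt\ge\log(1+x)-3\min\{1,x\}.$$
Indeed, the integral equals $(1-1/x)\log|1-x|-1$. This is at least $-x$ for $x\le1$, and at least $\log x-1-\log2$ for $x\ge1$.

Averaging the logarithm of (17) over $z\in[0,1/K]$ therefore yields
$$F(K)\le L+3\Omega(K)\qquad(K\ge1).$$
On the other hand,
$$-KF'(K)=\sum_I\frac{\mu_n/K}{\beta_n+\mu_n/K}\ge\frac{\Omega(K)}2.\tag{18}$$
These two inequalities show that $K^{1/6}(F(K)-L)$ is nonincreasing. By (15),
$$F(M/3)\le L+3N^{-4\eta}\Omega(M_0)\le L+\frac{\Delta}{6L}.$$
Integrating (18) from $M/3$ to $M$ gives
$$F(M)\le L+\frac{\Delta}{6L}-\frac{\Omega(M)}2.$$
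Multiply this by $6L$ and add (16). We obtain $(6L+1)F(M)\le6L^2+1$, so $F(M)\le L$. This proves (14).

Finally, run (3) on $h(x)=zx^2/2$ with $x_0=u=1$. Then
$$x_N(z)=\prod_{n<N}(\beta_n-z\mu_n)+\sum_{k<N}\alpha_k\prod_{k<n<N}(\beta_n-z\mu_n),$$
and $x_N(0)=1$. By (14), $|x_N(z)|\le\exp(N^{5\eta})$ on the disc $|z|\le1/M$. Lemma 7 provides $z\in[0,1]$ with
$$h(x_N)\ge\frac{N^{-q-34\eta}}{30000}\ge N^{-p-\varepsilon}.$$
This completes the proof. ∎

Without the anchor, no growth or sign condition is needed.

**Theorem 10.** *Let $\alpha_n=0$ for all $n$.*

*(a) For every $\varepsilon>0$ there is $N_0$ such that $\operatorname{Err}_N\ge N^{-p-\varepsilon}$ for all $N\ge N_0$ and all $\mu_0,\dots,\mu_{N-1}\in\mathbb R$.*

*(b) No infinite sequence of real stepsizes has $\operatorname{Err}_n=O(n^{-s})$ with $s>2p/(1+p)$.*

*Proof.* Fix $q\in(p,2)$ and $0<\eta<\min\{1/2,1/C_0\}$. Apply Lemma 6 to the record sequence $b$ of $(\mu_n)_{n<N}$.

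*Case 1: (A) holds.* Take $K=N^q$ and $\Lambda=N^\eta$ in Lemma 3. The resulting chain is admissible. Lemma 5(a) gives
$$\operatorname{Err}_N\ge\frac1{4Z}\ge\frac14N^{-q-2\eta}.$$

*Case 2: (B) holds.* Apply Lemma 3, with the pair $(N^{C_0},N)$, to the part of $b$ before $I_1$ and to the part after $I_1$. Each resulting chain has gain at least $1/N$ and gap sums at most $N^{C_0+2}$. Concatenate these chains with the chain on $I_1$.

The result is admissible. Every gap is $(N^{C_0},N)$-regular, since it has at most $N$ terms. The gap before a checkpoint in $I_1$ either lies in $I_0\cup I_1$ or contains $I_0$, so it is $(K,\Lambda)$-regular.

Concatenation increases gap sums by at most a fixed power of $N$. So the gain is at least $\exp(N^{c_1})N^{-O(1)}$, and the final gap sum is $N^{O(1)}$. Lemma 5(a) gives $\operatorname{Err}_N\ge1$ for large $N$.

Taking $q$ close to $p$, and then $\eta$ small, proves (a).

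For (b), suppose that $\operatorname{Err}_n=O(n^{-s})$ with $s>1$. Below, $C_1,C_2,C_3$ are positive constants depending on the schedule. Lemma 5(a) with no checkpoints gives $\operatorname{Err}_n\ge1/(4\bar P_n+4)$. Hence $\bar P_n\ge n^s/C_1$ for large $n$.

Next let $\gamma=1/(\bar P_n+1)$. Take $g(x)=\gamma x$ for $x\ge0$, and $g(x)=+\infty$ for $x<0$. Starting from $x_0=1$, the gradient of $g_1$ equals $\gamma$ up to time $n$. If $b_n\ge1$, then $x_{n+1}=\gamma(1-b_n)$, so
$$\operatorname{Err}_{n+1}\ge\tfrac12\gamma^2(b_n-1)^2.$$
It follows that $b_n\le C_2\bar P_nn^{-s/2}$ for large $n$.

Since $s>1$, infinitely many powers of two $N$ satisfy $\bar P_N\ge2\bar P_{N/2}$. For such large $N$, the terms $b_n$ with $N/2\le n<N$ are at most
$$K:=C_3\bar P_NN^{-s/2}\ge(C_3/C_1)N^{s/2}.$$
Their sum is at least $\bar P_N/2$ and at most $K\omega_K(b)$. Case 2 is excluded because $\operatorname{Err}_N\to0$. Thus
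$$\frac{N^{s/2}}{2C_3}\le\omega_K(b)\le N^\eta\max\{1,NK^{-1/q}\}.$$
Since $\eta<s/2$, letting $N\to\infty$ gives $s/2\le\eta+1-s/(2q)$. Let $\eta\to0$ and then $q\to p$. We obtain $s\le2p/(1+p)$. This completes the proof. ∎

**Remark 11.** The exponents in Theorem 10 are attained by the schedules of [4] and [9].

The exponent in Theorem 9 is attained, at times $N\asymp2^k$, even by a schedule with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. By [13], the silver block of length $2^k-1$ does not increase the distance to any minimizer. Started at distance $R$ from a minimizer, it ends with error $O(R^22^{-pk})$. For $k=1,2,\dots$, take one step with $(\alpha,\mu)=(1/(k+1),0)$, and then run the $k$th block with $\alpha=0$. The error at the ends of the blocks is $O(N^{-p})$.

For large $N$ this schedule satisfies (S2). It also satisfies (S1): every interval consists of $O(\log N)$ complete silver blocks and single steps of polynomial size, so the schedule is $\exp(O(\log^2N))$-stable.

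**Remark 12.** Condition (S2) covers the weights $\alpha_n=a/(n+a+1)$, for any fixed $a>0$, with arbitrary nonnegative stepsizes of polynomial size. Condition (S1) places no separate restriction on the weights in $[0,1]$.

We have not treated anchored schedules that violate both conditions, or schedules that combine anchoring with negative steps. Our results concern prescribed parameters and do not cover the self-adaptive rule of [1, 3]. They cannot extend to all adaptive rules, since adaptive stepsizes can beat the silver exponent [15].
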